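# A SHORT PROOF OF STRONG CONVERGENCE FOR TWO HYBRID PROXIMAL POINT ALGORITHMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Huang and Liou studied two hybrid algorithms that seek a minimizer of a convex function among the fixed points of a relatively nonexpansive mapping in a uniformly convex and uniformly smooth Banach space. They proved strong convergence when such a point exists, the steps can be carried out and the parameters satisfy certain control conditions. We give one short, self-contained proof of both theorems, including the convergence of the function values when the subdifferential is bounded. The proof examines only one weak cluster point. It does not use the Kadec–Klee property, the convexity of the fixed point set or the uniform continuity of the mapping.

*Mathematics Subject Classification*: 47J25, 47H09, 49J40.

*Key words and phrases*: Hybrid method, Proximal point algorithm, Relatively nonexpansive mapping, Generalized projection, Strong convergence.

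## 1. INTRODUCTION

Let $T$ be a maximal monotone operator on a real Hilbert space, and assume that $T$ has a zero. The proximal point algorithm $x_{n+1}=(I+r_nT)^{-1}x_n$ of Martinet [15] and Rockafellar [20] converges weakly to a zero when $\inf r_n>0$. By an example of Güler [10], convergence in norm can fail. Solodov and Svaiter [21] obtained it by projecting the starting point, at each step, onto an intersection of two half-spaces, a device that goes back to Haugazeau [11]. This *hybrid method* was carried over to Banach spaces by Kamimura and Takahashi [13] for monotone operators, and by Matsushita and Takahashi [16] and Qin and Su [19] for relatively nonexpansive mappings.

Now let $f$ be a proper lower semicontinuous convex function on a uniformly convex and uniformly smooth Banach space, and let $S$ be relatively nonexpansive. Building on work of Alber and Yao [2], Ceng, Huang and Liou [7] proposed two hybrid algorithms for finding a point of $\Omega=(\partial f)^{-1}0\cap F(S)$. Under the conditions recalled in §3, and for uniformly continuous $S$, they showed that both converge strongly to the generalized projection of $x_0$ onto $\Omega$ [7, Theorems 3.2 and 3.3].

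General treatments of hybrid methods were given by Bauschke and Combettes [4, 5], Aoyama, Kohsaka and Takahashi [3], and Boonchari and Saejung [6]. The customary argument starts from a target set known to be closed and convex. It shows that every weak cluster point lies in that set, identifies each of them with the projection of $x_0$, and then passes from weak to strong convergence by a Kadec–Klee argument. This is the route of [7], and also of the more recent Hilbert space frameworks [12, Theorem 3.1] and [14, Theorem 3.1].

Our aim is a shorter proof of the two theorems of [7]. It makes three simplifications.

- The customary conclusion is replaced by a further use of the inequality that opens the proof. Evaluated at a single weak cluster point, that inequality gives strong convergence of the whole sequence and identifies the limit.
- The auxiliary sequences of both algorithms are handled together by one equivalence relation. The fixed point property is tested at the points where $S$ is actually evaluated, so no continuity of $S$ is needed.
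- The relation between the Lyapunov function and the norm is derived in a few lines from the uniform continuity of the duality mapping and its inverse, which [7] also uses.

None of the four preliminary lemmas of [7] is assumed. Only the textbook facts stated in §2 are used without proof.

Several ingredients are standard. Lemma 3.1 and Step 1 below are the usual opening of a hybrid argument [4, 13, 16, 21]. Related schemes under weaker assumptions on the mapping appear in [6, 17], and we do not claim the idea of dropping uniform continuity. Our last estimate resembles the one that shows the iterates to be Cauchy when the sets are nested, as in [22]. Here the sets need not be nested, and a weak cluster point takes the place of the later iterate.

## 2. PRELIMINARIES

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, and $C\subset E$ is nonempty, closed and convex. We use the following classical facts [9]. The space $E$ is reflexive. The duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a bijection and is the derivative of $\frac12\|\cdot\|^2$. Both $J$ and $J^{-1}$ are uniformly norm-to-norm continuous on bounded sets.

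We also use three facts of convex analysis; see, for example, [18]. A proper lower semicontinuous convex function $f$ on $E$ is weakly lower semicontinuous. It attains its minimum if it is coercive. It satisfies the sum rule $\partial(f+h)=\partial f+\partial h$ for every continuous convex $h:E\to\mathbf R$. Here
$$\partial f(x)=\{\xi\in E^*: f(y)\ge f(x)+\langle y-x,\xi\rangle\ \text{ for all } y\in E\}.$$
The operator $\partial f$ is *bounded* if it maps bounded sets to bounded sets.

The Lyapunov function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2. \tag{1}$$
Expanding the definition gives the three-point identity (cf. [8])
$$\phi(v,x)=\phi(v,p)+\phi(p,x)+2\langle v-p,Jp-Jx\rangle. \tag{2}$$

For $K\subset E$, we write $\Pi_Kx$ for the minimizer of $\phi(\cdot,x)$ on $K$ whenever there is exactly one. This is Alber's *generalized projection* [1]. It exists if $K$ is nonempty, closed and convex, since $\phi(\cdot,x)$ is continuous, strictly convex and coercive. In that case the first-order condition at $p=\Pi_Kx$ reads
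$$\langle v-p,Jx-Jp\rangle\le0,\qquad v\in K, \tag{3}$$
because the derivative of $\phi(\cdot,x)$ at $p$ is $2(Jp-Jx)$.

A mapping $S:C\to C$ with fixed point set $F(S)$ is *relatively nonexpansive* if it has the following two properties.

(R1) $\phi(p,Sx)\le\phi(p,x)$ for all $p\in F(S)$ and $x\in C$.

(R2) If $v_n\in C$, $v_n\rightharpoonup p$ and $\|v_n-Sv_n\|\to0$, then $p\in F(S)$.

The implication (c)⇒(a) in the next lemma is due to Kamimura and Takahashi [13]. We prove it by the familiar observation that a smooth function has a small gradient where it is nearly minimal.

**Lemma 2.1.** *Let $\{x_n\}$ and $\{y_n\}$ be sequences in $E$, with $\{x_n\}$ bounded. The following are equivalent:*
$$\text{(a) } \|x_n-y_n\|\to0;\qquad \text{(b) } \|Jx_n-Jy_n\|\to0;\qquad \text{(c) } \phi(x_n,y_n)\to0.$$

*Proof.* Each of (a) and (b) makes $\{y_n\}$ bounded, so they are equivalent by the uniform continuity of $J$ and $J^{-1}$. They imply (c), since $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

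Assume (c) and let $\varepsilon>0$. Choose $\delta>0$ such that $\|J(x_n-h)-Jx_n\|\le\varepsilon$ for all $n$ and all $\|h\|\le\delta$. For such $h$, identity (2) with $p=x_n-h$ gives
$$\tfrac12\phi(x_n,y_n)\ge\langle h,J(x_n-h)-Jy_n\rangle\ge\langle h,Jx_n-Jy_n\rangle-\delta\varepsilon.$$
Taking the supremum over $h$, we get $\|Jx_n-Jy_n\|\le\varepsilon+\phi(x_n,y_n)/(2\delta)$. This proves (b). ∎

We write $x_n\sim y_n$ when these conditions hold. By (a), this is an equivalence relation on bounded sequences.

The second lemma is a standard fact that is taken for granted in [7]. It is needed only for the convergence of the function values.

**Lemma 2.2.** *Let $f$ be a proper lower semicontinuous convex function on $E$ with a minimizer $w$. If $\partial f$ is bounded, then $\partial f(x)\ne\emptyset$ for every $x\in E$.*

*Proof.* Let $L>0$ exceed the norms of all subgradients of $f$ on the closed ball $B$ with center $x$ and radius $\|w-x\|$. The coercive function $f+L\|\cdot-x\|$ has a minimizer $u$, and comparison with $w$ shows that $u\in B$. By the sum rule, there is $\xi\in\partial f(u)$ such that $-\xi$ is a subgradient of $L\|\cdot-x\|$ at $u$. If $u\ne x$, then $\|\xi\|=L$, contrary to the choice of $L$. Hence $u=x$. ∎

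## 3. STRONG CONVERGENCE THEOREMS

Let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, let $S:C\to C$ be relatively nonexpansive, and put $\Omega=(\partial f)^{-1}0\cap F(S)$. Given $x_0\in E$, $\lambda_n>0$ and $\alpha_n,\beta_n\in[0,1]$, consider the scheme
$$\begin{aligned}
\tilde x_n&=\Pi_CJ^{-1}(Jx_n-\lambda_ng_n),\qquad g_n\in\partial f(\tilde x_n),\\
z_n&=J^{-1}(\beta_nJ\tilde x_n+(1-\beta_n)JS\tilde x_n),\\
y_n&=J^{-1}(\alpha_nJu_n+(1-\alpha_n)JSz_n),\\
H_n&=\{v\in C:\ \phi(v,y_n)\le\alpha_n\phi(v,u_n)+(1-\alpha_n)\phi(v,z_n),\ \ \langle v-\tilde x_n,g_n\rangle\le0\},\\
W_n&=\{v\in C:\ \langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}&=\Pi_{H_n\cap W_n}x_0,\qquad n=0,1,2,\dots.
\end{aligned}\tag{5}$$
The choice $u_n=\tilde x_n$ gives algorithm (4) of [7]. The choice $u_n=x_0$ and $\beta_n=1$, for which $z_n=\tilde x_n$, gives algorithm (25) of [7].

As in [7], the implicit first line is assumed to have a solution at every step, and $g_n$ is the subgradient written there as $\partial f(\tilde x_n)$. Also as in [7], writing $Sz_n$ presupposes that $z_n$ lies in the domain of $S$ (see Remark 3.4). We express these two requirements by saying that *the steps can be carried out*.

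**Lemma 3.1.** *Suppose that $\Omega\neq\emptyset$ and the steps can be carried out. Then, for every $n$, the set $H_n\cap W_n$ is closed and convex and contains $\Omega$. In particular, $\{x_n\}$ is well defined.*

*Proof.* The terms $\|v\|^2$ cancel in the definition of $H_n$. Thus $H_n$ and $W_n$ are cut out of $C$ by continuous affine inequalities.

Let $w\in\Omega$. The function $\xi\mapsto\phi(w,J^{-1}\xi)=\|w\|^2-2\langle w,\xi\rangle+\|\xi\|^2$ is convex, so by (R1),
$$\phi(w,y_n)\le\alpha_n\phi(w,u_n)+(1-\alpha_n)\phi(w,Sz_n)\le\alpha_n\phi(w,u_n)+(1-\alpha_n)\phi(w,z_n).$$
Also $\langle w-\tilde x_n,g_n\rangle\le f(w)-f(\tilde x_n)\le0$. Hence $\Omega\subset H_n$ whenever $x_n$ is defined.

Finally, $\Omega\subset C=W_0$. If $\Omega\subset W_n$, then $x_{n+1}$ exists, and (3) gives $\Omega\subset H_n\cap W_n\subset W_{n+1}$. ∎

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $S:C\to C$ be relatively nonexpansive, with $\Omega=(\partial f)^{-1}0\cap F(S)\ne\emptyset$. Suppose that the steps of (5) can be carried out, that*
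$$\lambda_n\ge a>0,\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\beta_n\to1,$$
*and that one of the following holds:*

(A) *$u_n=\tilde x_n$ for all $n$;*

(B) *$u_n=x_0$ for all $n$, and $\alpha_n\to0$.*

*Then:*

(i) *$\Pi_\Omega x_0$ exists, and $\{x_n\}$ converges to it strongly.*

(ii) *If $\partial f$ is bounded, then $f(x_n)\to f^*=\min f$.*

*Proof.* Fix $w\in\Omega$ and put $d_n=\phi(x_n,x_0)$. By (2), the inequality defining $W_n$ can be written as
$$\phi(v,x_n)\le\phi(v,x_0)-d_n,\qquad v\in W_n. \tag{6}$$
By (3), the first line of (5) gives
$$\langle v-\tilde x_n,Jx_n-J\tilde x_n\rangle\le\lambda_n\langle v-\tilde x_n,g_n\rangle,\qquad v\in C. \tag{7}$$

**Step 1.** *The sequence $\{x_n\}$ is bounded, and $x_n\sim x_{n+1}\sim\tilde x_n$.*

Taking $v=w$ in (6) gives $d_n\le\phi(w,x_0)$, so $\{x_n\}$ is bounded by (1). Now take $v=x_{n+1}\in H_n\cap W_n$. The right side of (7) is then nonpositive, so (2) and (6) yield
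$$0\le\phi(x_{n+1},\tilde x_n)\le\phi(x_{n+1},x_n)\le d_{n+1}-d_n.$$
Thus $\{d_n\}$ is nondecreasing with a finite limit $d$, and the claim follows from Lemma 2.1.

**Step 2.** *We have $f(\tilde x_n)\to f^*$ and $x_n\sim z_n\sim Sz_n$.*

By the subgradient inequality, (7) with $v=w$, and Step 1,
$$0\le a\,(f(\tilde x_n)-f^*)\le\lambda_n\langle\tilde x_n-w,g_n\rangle\le\langle\tilde x_n-w,Jx_n-J\tilde x_n\rangle\to0.$$
Next, $\{S\tilde x_n\}$ is bounded by (R1) and (1). From (5) and $x_{n+1}\in H_n$ we read off
$$\begin{aligned}
Jz_n-J\tilde x_n&=(1-\beta_n)(JS\tilde x_n-J\tilde x_n),\\
\phi(x_{n+1},y_n)&\le\alpha_n\phi(x_{n+1},u_n)+(1-\alpha_n)\phi(x_{n+1},z_n),\\
(1-\alpha_n)(JSz_n-Jy_n)&=\alpha_n(Jy_n-Ju_n).
\end{aligned}$$
Since $\beta_n\to1$, the first line gives $z_n\sim\tilde x_n$. The second then gives $y_n\sim x_{n+1}$. Since $\limsup\alpha_n<1$, the third then gives $Sz_n\sim y_n$. In the last two lines, the term containing $u_n$ tends to zero in case (A) because $u_n=\tilde x_n\sim x_{n+1}$, and in case (B) because it is $\alpha_n$ times a bounded quantity.

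**Step 3.** *Conclusion.*

Let $q$ be the weak limit of some subsequence of $\{x_n\}$. Along the same indices, $\tilde x_n\rightharpoonup q$ and $z_n\rightharpoonup q$. By Step 2, weak lower semicontinuity gives $f(q)=f^*$, and (R2) gives $q\in F(S)$. Hence $q\in\Omega$, and so $q\in W_n$ for **every** $n$.

Weak lower semicontinuity also gives $\phi(q,x_0)\le d$. Therefore (6) yields
$$\phi(q,x_n)\le d-d_n\to0, \tag{8}$$
and the whole sequence converges strongly to $q$ by Lemma 2.1. Any $v\in\Omega$ with $\phi(v,x_0)\le\phi(q,x_0)$ satisfies (8) in place of $q$, so $v=\lim x_n=q$. Thus $q=\Pi_\Omega x_0$, which proves (i).

If $\partial f$ is bounded, choose $\xi_n\in\partial f(x_n)$ by Lemma 2.2. The sequence $\{\xi_n\}$ is bounded, so
$$0\le f(x_n)-f(q)\le\langle x_n-q,\xi_n\rangle\to0.$$
This proves (ii). ∎

Case (A) is [7, Theorem 3.2], and case (B) with $\beta_n=1$ contains [7, Theorem 3.3]. In both, the uniform continuity of $S$ has been dropped. Taking $f=0$ gives the two theorems of Qin and Su [19] that are generalized in [7].

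**Remark 3.3.** It is enough that the conditions $\lambda_n\ge a$, $\limsup\alpha_n<1$, $\beta_n\to1$ and, in case (B), $\alpha_n\to0$ hold along one common subsequence. Indeed, Lemma 3.1 and Step 1 use none of them. Step 2 can be performed along that subsequence, and $q$ can be chosen among its weak cluster points. Estimate (8) still holds for every $n$.

**Remark 3.4.** The proof also covers two other readings of the algorithms in [7]. First, the last inequality in $H_n$ may be imposed for all elements of $\partial f(\tilde x_n)$. The set $H_n$ then remains closed and convex and still contains $\Omega$. Second, to accommodate points $z_n\notin C$, one may let $S$ be a relatively nonexpansive self-mapping of a closed convex set containing $C$ and all $z_n$, for instance of $E$. The same proof applies with $\Omega=C\cap(\partial f)^{-1}0\cap F(S)$, assumed nonempty.
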